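# Optimal Aggregation of Lag Window Spectral Density Estimators under Cumulant Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the price of aggregating $M$ lag window spectral density estimators that are computed from the same $n$ observations and use lags up to $b\le n/2$. The series has variance bounded below and uniformly summable cumulants up to order $r\ge4$. One convex program, with no sample splitting and no tuning constant, has $L_2$ risk at most that of the best candidate plus a multiple of $\min\{b,M^{1/\lfloor r/8\rfloor}\}/n$, read as $b/n$ when $r\le7$. For the worst collection of windows no estimator has a remainder of smaller order, provided that $n$ is large and the minimum is at most a small power of $n$. Thus the classical remainder $(\log M)/n$ is unattainable for every finite $r$. For Bartlett windows with bandwidths $1,2,4,\dots,b$, with $b$ at most the same power of $n$, the optimal remainder has order $b/n$ for $r\le7$, $M/n$ for $8\le r\le15$, and $1/n$ for $r\ge16$.

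*Keywords:* Aggregation, Cumulants, Oracle inequality, Orthogonal arrays, Spectral analysis

## Introduction

Let $X_1,\dots,X_n$ be observations from a strictly stationary, mean zero series with autocovariances $\gamma(k)$ and spectral density $p(\lambda)=(2\pi)^{-1}\sum_k\gamma(k)e^{-ik\lambda}$. We judge an estimator $\hat p$ by

$$R_n(\hat p,p)=E\int_{-\pi}^{\pi}(\hat p(\lambda)-p(\lambda))^2\,d\lambda .$$

Let $\hat p_1,\dots,\hat p_M$ be lag window estimators, each computed from the whole sample and none using lags beyond $b$. We ask for the smallest remainder $\Delta$ for which some estimator satisfies

$$R_n(\hat p,p)\le\min_{j\le M}R_n(\hat p_j,p)+\Delta. \tag{1}$$

When $\Delta$ is small, such an estimator removes the need to choose a bandwidth or a window shape.

We work under the usual model-free assumption of spectral analysis. For $r\ge4$ and $K\ge2$, let $\mathcal C_r(K)$ consist of the series with $E|X_0|^r<\infty$, $\gamma(0)\ge1/K$, and

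$$\sum_{t_2,\dots,t_j}|\operatorname{cum}(X_0,X_{t_2},\dots,X_{t_j})|\le K,\qquad 2\le j\le r. \tag{2}$$

The case $r=4$ underlies the classical mean squared error theory (Parzen, 1957; Andrews, 1991), and Brillinger (1981) assumes summability at all orders. Every nondegenerate $m$-dependent series with $r$ moments belongs to some $\mathcal C_r(K)$.

The table gives the order of the smallest $\Delta$ for which (1) can hold throughout $\mathcal C_r(K)$.

| Cumulant order | Worst collection of $M$ windows | Bartlett bandwidths $1,2,4,\dots,b=2^{M-1}$ |
|---|---|---|
| $4\le r\le7$ | $b/n$ | $b/n$ |
| $8\le r\le15$ | $\min\{b,M\}/n$ | $M/n$ |
| $8s\le r\le8s+7$, $s\ge2$ | $\min\{b,M^{1/s}\}/n$ | $1/n$ |

One procedure, which knows neither $r$ nor $K$, attains all the upper bounds for every $b\le n/2$. The lower bounds apply to all estimators once $n\ge n_0(r)$. For the worst collection they require the numerator of the rate to be at most $n^\kappa$, and for Bartlett windows they require $b\le n^\kappa$. Here $\kappa=1/(40(r+7))$.

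Chang and Politis (2014) brought aggregation to spectral estimation, following Rigollet and Tsybakov (2007). Under mixing assumptions, they compete with linear combinations of candidates built on a training subsample, with a remainder of order $bM/n$. They close by suggesting that the logarithmic dependence on $M$ obtained by Yang (2000) for probability densities might carry over. Butucea et al. (2017) obtain $(\log M)/n$ for nonrandom candidates, Gaussian series and Kullback–Leibler loss, under smoothness conditions. Related work on adaptive spectral estimation includes Efromovich (1998) and Comte (2001). Our results show that under (2) the remainder must grow linearly in $b$ when $r\le7$, and that no finite $r$ gives a logarithmic remainder.

In regression, aggregation without sample splitting was developed by Leung and Barron (2006) and Dalalyan and Salmon (2012). For Gaussian or sub-Gaussian errors, Bellec (2018) showed that matching the best of $M$ affine estimators costs no more than matching the best of $M$ fixed vectors, and Peng (2026) did the same for convex aggregation. This principle fails under (2), where fixed candidates cost at most a multiple of $M^{1/\lfloor r/4\rfloor}/n$. Powers of $M$ also occur for empirical risk minimization with heavy-tailed errors (Mitchell and van de Geer, 2008). Our obstruction is different: the least favorable series have exactly Gaussian moments up to order $r$. In this respect they resemble the stationary counterexamples to the central limit theorem of Bradley and Pruss (2009).

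Our procedure is a form of $Q$-aggregation (Rigollet, 2012; Dai et al., 2012; Bellec, 2018). Its analysis rests on a moment bound for squared sample autocovariances that is uniform in the bandwidth. For the lower bound, we use an orthogonal array to give the errors of the sample autocovariances a variance pattern that the first $r$ moments of the series cannot detect. Exchanging signal and noise then leaves the data essentially unchanged but changes the best window.

Section 1 contains the procedure and the general bounds, section 2 treats Bartlett windows, and section 3 concludes.

## 1. Theoretical Results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L_q$ norm of a random variable, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Products of vectors are coordinatewise unless written with a dot. Put $s=\lfloor r/8\rfloor$, with $M^{1/0}=\infty$. The positive constants $c,C$ may change from line to line, and in the upper bounds they depend only on $r$ and $K$.

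### 1.1. Aggregation Procedure

Let $1\le b\le n/2$ and $\hat\gamma(k)=n^{-1}\sum_{t=1}^{n-k}X_tX_{t+k}$. A window is a vector $w\in[-1,1]^b$, and its estimator is

$$\hat p_w(\lambda)=\frac1{2\pi}\Big(\hat\gamma(0)+2\sum_{k=1}^bw(k)\hat\gamma(k)\cos k\lambda\Big).$$

The candidates are $\hat p_j=\hat p_{w_j}$ for nonrandom windows $w_1,\dots,w_M$.

We first estimate the squared autocovariances. With $N=\lceil n/2\rceil$ and $0\le k\le n/2$, set

$$z_k=\frac1N\sum_{t=1}^NX_tX_{t+k},\qquad \hat F=\frac12\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)z_{|j|}^2,\qquad g_k=z_k^2-\frac{\hat F}N .$$

For a probability vector $\alpha\in\mathbb R^M$, write $w_\alpha=\sum_j\alpha_jw_j$. Regard $\hat\gamma$ as a vector indexed by $1,\dots,b$, and let $\hat\alpha$ minimize the convex quadratic function

$$Q(\alpha)=\frac12|w_\alpha\hat\gamma|^2+\frac12\sum_{j=1}^M\alpha_j|w_j\hat\gamma|^2-2\sum_{k=1}^b\Big(1-\frac kn\Big)w_\alpha(k)g_k. \tag{3}$$

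The aggregate is $\hat p=\sum_j\hat\alpha_j\hat p_j$. It is nonnegative whenever the candidates are.

### 1.2. Performance Bounds

We begin with the moment bound.

**Lemma 1.1.** *Let the series belong to $\mathcal C_r(K)$ and let $q\ge2$ be even. For $0\le k<n$, let $\xi_k=N_k^{-1}\sum_{t=1}^{N_k}(X_tX_{t+k}-\gamma(k))$, where $n/2\le N_k\le n$. Then for all $a\in\mathbb R^n$,*

$$\Big\|\sum_ka_k\xi_k\Big\|_q\le\frac{C|a|}{\sqrt n}\quad\text{if }r\ge2q,\qquad \Big\|\sum_ka_k(\xi_k^2-E\xi_k^2)\Big\|_q\le\frac{C|a|}{n}\quad\text{if }r\ge4q .$$

**Proof:** Take $|a|=1$, so that $\max|a_k|\le1$ and $\sum|a_k|\le\sqrt n$. We treat the second inequality first.

Expanding the $q$th power produces $q$ rows of time indices. Row $i$ consists of the pairs $(t_i,t_i+k_i)$ and $(u_i,u_i+k_i)$. By the moment–cumulant formula (Leonov and Shiryaev, 1959), each expectation is a sum, over partitions of the $4q$ positions into cells, of products of cumulants. By inclusion–exclusion, the centerings remove every partition in which a single position, a pair, or a row is a union of cells.

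Fix a remaining partition, and fix the differences between the time indices within each cell. By (2), the absolute product of cumulants sums over these differences to at most $K^{2q}$. The normalizing factors contribute at most $(2/n)^{2q}$. It therefore suffices to show that the sum of $\prod_i|a_{k_i}|$ over all $(k_i,t_i,u_i)_{i\le q}$ compatible with the fixed differences is at most $n^q$.

Form a multigraph whose vertices are the cells and whose edges are the $2q$ pairs, each labeled by its lag. Every vertex has degree at least two, and every component has at least two edges. Given the lags, one time index determines all the others in its component, so each component has at most $n$ placements. Also, every cycle forces a signed sum of the lags on its edges to equal a constant.

Call the variable $k_i$ internal if both of its edges lie in one component, and external otherwise. For a component $\Gamma$, define a function of its external lags by

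$$f_\Gamma=\sum_{\text{internal lags}}\mathbf 1\{\text{cycle constraints of }\Gamma\}\prod_{\text{edges of }\Gamma}|a_{\text{lag of the edge}}|^{1/2}.$$

Each external lag occurs in exactly two of these functions. Repeated use of the Cauchy–Schwarz inequality therefore bounds our sum by $\prod_\Gamma n|f_\Gamma|$, where $|f_\Gamma|$ is the $\ell_2$ norm. As there are $2q$ edges in all, we need only prove $|f_\Gamma|^2\le n^{e-2}$ when $\Gamma$ has $e$ edges.

* If $e\ge4$, dropping the constraints gives $|f_\Gamma|^2\le(\sum|a_k|)^e\le n^{e/2}\le n^{e-2}$.
* If $e=3$, then $\Gamma$ contains an odd cycle or consists of three parallel edges. An odd cycle gives a constraint whose coefficients have odd sum. Among three parallel edges, two belong to different rows. In either case some lag is determined by the others. Replacing its sum by $\max|a_k|$ improves the bound $n^{3/2}$ to $n$.
* If $e=2$, then $\Gamma$ is a double edge or two loops. Its edges belong to different rows, since no row is a union of cells. Each of the two lags determines the other, so $|f_\Gamma|^2\le1$ by Cauchy–Schwarz.

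For the first inequality each row is a single pair, and the sum factors over components. It suffices to bound the sum of $\prod|a_{k_i}|$ over the lags of a component with $e$ edges by $n^{e/2-1}$. If the component has a cycle of length at least two, apply Cauchy–Schwarz to two lags on that cycle and sum freely over the other $e-2$. Otherwise it is a tree carrying at least two loops, which fix two lags. $\square$

**Theorem 1.2.** *For $r\ge4$, $1\le b\le n/2$, any $M$ windows, and any series in $\mathcal C_r(K)$,*

$$R_n(\hat p,p)\le\min_{j\le M}R_n(\hat p_j,p)+\frac{C\min\{b,M^{1/s}\}}{n}.$$

**Proof:** Let $i$ be the index of a candidate with least risk. Put

$$y_k=\frac{n\hat\gamma(k)}{n-k},\qquad a_j(k)=\Big(1-\frac kn\Big)(w_j(k)-w_i(k)),\qquad e_k=g_k-y_k\gamma(k),$$

and let $\xi=y-\gamma$ and $\zeta=z-\gamma$. Lemma 1.1 applies to both $\xi$ and $\zeta$.

We start with the deterministic argument of Bellec (2018, Proposition 3.2). The function $\ell(w)=|w\hat\gamma-\gamma|^2$ differs from $\pi\int(\hat p_w-p)^2$ by a term free of $w$. Up to a term free of $\alpha$,

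$$Q(\alpha)=\ell(w_\alpha)+\frac12\sum_j\alpha_j|(w_j-w_\alpha)\hat\gamma|^2-2\sum_k\Big(1-\frac kn\Big)w_\alpha(k)e_k .$$

By (3), $Q$ is $\frac12|w_\alpha\hat\gamma|^2$ plus a linear function. Its value at the $i$th vertex of the simplex thus exceeds its minimum by at least $\frac12|(w_{\hat\alpha}-w_i)\hat\gamma|^2$. Rearranging,

$$\ell(w_{\hat\alpha})-\ell(w_i)\le\sum_j\hat\alpha_j\Big(2a_j\cdot e-\frac12|a_jy|^2\Big)\le\max_j\Big(2a_j\cdot e-\frac12|a_jy|^2\Big). \tag{4}$$

Next, for any positive integer $N'$,

$$\frac1{N'}\operatorname{Var}\sum_{t=1}^{N'}X_tX_{t+k}=\sum_{|j|<N'}\Big(1-\frac{|j|}{N'}\Big)\big\{\gamma(j)^2+\gamma(j+k)\gamma(j-k)+\operatorname{cum}(X_0,X_k,X_j,X_{j+k})\big\}. \tag{5}$$

Denote the contribution of the first term by $F(N')$, so that $K^{-2}\le F(N')\le K^2$. The other two terms contribute at most $\beta_k$ in absolute value, where $\beta_k$ does not depend on $N'$ and $\sum_k\beta_k\le K^2+K$. Since $\sum_{|j|<N}(1-|j|/N)=N$, it follows that $E\hat F=F(N)+O(1/n)$.

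To obtain the bound $Cb/n$, write $e_k=y_k(2\zeta_k-\xi_k)+(\zeta_k-\xi_k)^2-\hat F/N$. Because $|a_j(k)|\le2$, the right side of (4) is at most

$$2|2\zeta-\xi|^2+4|\zeta-\xi|^2+4b\hat F/N.$$

By (5), this has expectation at most $Cb/n$.

Now suppose $s\ge1$. Define $|a|_*^2=\sum_ka_k^2(\gamma(k)^2+1/n)$, $o_k=E\zeta_k^2-\hat F/N$, and

$$Z_j=2a_j\cdot\{\gamma(2\zeta-\xi)+\zeta^2-E\zeta^2\}-\frac12a_j^2\cdot\{2\gamma\xi+\xi^2-E\xi^2\}.$$

The $j$th term in the maximum in (4) equals $Z_j+2a_j\cdot o-\frac12E|a_jy|^2$. By (5),

$$E|a_jy|^2\ge K^{-2}|a_j|_*^2-C/n.$$

Lemma 1.1 with $q=2$ gives $\operatorname{Var}\hat F\le C/n$. Since $|o_k|\le(\beta_k+|\hat F-F(N)|)/N$, we get $E|o|^2\le C/n^2$. Moreover, $2a_j\cdot o\le|a_j|_*^2/(4K^2)+4K^2n|o|^2$. Hence

$$\pi\{R_n(\hat p,p)-R_n(\hat p_i,p)\}\le\frac Cn+E\max_j\Big(Z_j-\frac{|a_j|_*^2}{4K^2}\Big). \tag{6}$$

We have $Z_i=0$, and $|a_j^2-a_{j'}^2|\le4|a_j-a_{j'}|$ in each coordinate. Lemma 1.1 with $q=2s$ therefore yields

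$$\|Z_j-Z_{j'}\|_{2s}\le Cn^{-1/2}|a_j-a_{j'}|_* . \tag{7}$$

The maximum in (6) is at most $K^2\max_jZ_j^2/|a_j|_*^2$, with $0/0=0$. Bounding a maximum by an $\ell_s$ norm and using (7) with $j'=i$, its expectation is at most $CM^{1/s}/n$. $\square$

The dependence on $M$ disappears for ordered windows once $r\ge16$. This covers any set of bandwidths for one monotone window shape. Bellec and Yang (2020) proved the corresponding statement for Gaussian regression.

**Theorem 1.3.** *In Theorem 1.2, suppose that $r\ge16$ and $w_1(k)\le\dots\le w_M(k)$ for every $k$. Then the remainder may be replaced by $C/n$.*

**Proof:** Put $t_j=|a_j|_*^2$. For $i\le j\le j'$ we have $0\le a_j\le a_{j'}$, so $|a_{j'}-a_j|_*^2\le t_{j'}-t_j$. By (7),

$$E(Z_{j'}-Z_j)^4\le C(t_{j'}-t_j)^2/n^2.$$

By Theorem 1 of Móricz (1976), such a bound on the increments implies $E\max_{j\ge i,\,t_j\le t}Z_j^4\le Ct^2/n^2$. The indices $j\le i$ are handled in the same way.

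Suppose $Z_j-t_j/(4K^2)>x>0$, and let $l\ge0$ be the least integer with $t_j\le2^lx$. Then $Z_j>c2^lx$. By Markov's inequality, the maximum in (6) exceeds $x$ with probability at most $C\sum_l(n2^lx)^{-2}\le C(nx)^{-2}$. Integrating over $x\ge1/n$ completes the proof. $\square$

**Remark.** If the candidates are nonrandom cosine polynomials of degree at most $n/2$, ordinary $Q$-aggregation leads to (4) with a stochastic term linear in $\xi$. The first inequality of Lemma 1.1, with $q=2\lfloor r/4\rfloor$, then gives the remainder $CM^{1/\lfloor r/4\rfloor}/n$. We show next that the larger exponent in Theorem 1.2 is needed for lag window candidates.

### 1.3. Lower Bounds

For given windows, let $\Delta_n(w_1,\dots,w_M)$ be the infimum over all estimators $\tilde p$ of

$$\sup_{\mathcal C_r(K)}\big\{R_n(\tilde p,p)-\min_jR_n(\hat p_j,p)\big\}.$$

We reduce lower bounds for $\Delta_n$ to a location problem in $\mathbb R^d$ in which only finitely many moments of the noise are known. Throughout,

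$$m=\lfloor r/2\rfloor,\qquad\kappa=\frac1{40(r+7)},\qquad 1\le d\le n^\kappa,\qquad D=n^{2\kappa},$$

so that $D^{2m+7}\le n^{1/20}$. We take $n$ large, and $\phi$ denotes the standard normal density in any dimension.

For $\varepsilon\in\mathbb R^l$, define $S(\varepsilon)=(S_0,\dots,S_d)$ by

$$S_0=\frac1{\sqrt{2l}}\sum_{t=1}^l(\varepsilon_t^2-1),\qquad S_k=\frac1{\sqrt{l-k}}\sum_{t=k+1}^l\varepsilon_t\varepsilon_{t-k}.$$

The first lemma says that conditioning on $S$ essentially halves the degree of a polynomial.

**Lemma 1.4.** *Let $\varepsilon$ be standard normal in $\mathbb R^l$ with $l\ge\sqrt n$. Let $P$ be a polynomial of degree at most $2m+1$ with $EP(\varepsilon)^2\le1$. Then the signed measure $E[P(\varepsilon);S\in dx]$ has a density $f_P$ satisfying*

$$|f_P(x)-P^*(x)\phi(x)|\le Cn^{-1/5}\phi(x),\qquad|x|\le D^2. \tag{8}$$

*Here $P^*$ is a polynomial of degree at most $m$ with $|P^*(x)|\le C(D+|x|)^m$, and $P^*=1$ when $P=1$. Also, for each fixed $C_1$ and large $n$,*

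$$E\big[e^{C_1D(|S|+D)};\,|S|>D^2\big]\le e^{-D^4/9}, \tag{9}$$

*and the same holds with a standard normal vector in place of $S$.*

**Proof:** For $z\in\mathbb C^{d+1}$, write $z\cdot S=\varepsilon^TA_z\varepsilon-\operatorname{tr}A_z$, where $A_z$ is symmetric and linear in $z$. Then

$$2\operatorname{tr}A_z^2=z\cdot z,\qquad 2\|A_z\|_F^2=|z|^2,\qquad\|A_z\|\le\eta|z|,\quad\text{where }\eta=Dn^{-1/4}.$$

Let $z=x+it$ with $|x|\le D^2$, so that $\|2A_x\|\le1/2$. Put

$$\Phi(z)=Ee^{z\cdot S}=e^{-\operatorname{tr}A_z}\det(\mathrm{Id}-2A_z)^{-1/2},\qquad B_z=(\mathrm{Id}-2A_z)^{-1}-\mathrm{Id}.$$

For real $z$, tilting by $e^{z\cdot S}$ gives the normal law with covariance $\mathrm{Id}+B_z$. By Wick's formula and analytic continuation,

$$E[Pe^{z\cdot S}]=\Phi(z)\Lambda(B_z),\qquad\Lambda(B)=\sum_{j=0}^m\frac{\langle E\nabla^{2j}P,B^{\otimes j}\rangle}{2^jj!}.$$

Parseval's identity for Hermite polynomials gives $|E\nabla^{2j}P|^2\le(2j)!$. Since $\|(\mathrm{Id}-2A_z)^{-1}\|\le2$, we also have $\|B_z\|_F\le3|z|$ and $\|B_z-2A_z\|_F\le6\eta|z|^2$.

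We use the inversion formula

$$f_P(x)=(2\pi)^{-d-1}\int e^{-z\cdot x}\Phi(z)\Lambda(B_z)\,dt.$$

For $|t|\le D^2$, the series for the logarithm gives $\log\Phi(z)=z\cdot z/2+O(\eta D^6)$. The integrand is then

$$e^{-|x|^2/2-|t|^2/2}\{\Lambda(2A_z)+O(\eta D^{2m+6})\},$$

and $\eta D^{2m+6}\le n^{-1/5}$.

For general $t$, we have $|\Phi(z)|=\Phi(x)\prod_j(1+\mu_j^2)^{-1/4}$, where the $\mu_j$ are the eigenvalues of $2(\mathrm{Id}-2A_x)^{-1/2}A_t(\mathrm{Id}-2A_x)^{-1/2}$. They satisfy $\sum\mu_j^2\ge8|t|^2/9$ and $|\mu_j|\le4\eta|t|$. Concavity of the logarithm gives

$$|\Phi(z)|\le2e^{|x|^2/2}(1+16\eta^2|t|^2)^{-1/(72\eta^2)}.$$

Split the last factor into two equal factors. On $|t|>D^2$ one of them is at most $e^{-cD^4}$. The other, multiplied by $|t|^m$, has integral at most $(C/\eta)^{d+m+1}=e^{o(D^4)}$. So the inversion integral converges absolutely, and the region $|t|>D^2$ contributes $O(e^{-cD^4})\phi(x)$. The same holds for the approximating integrand. This proves (8) with $P^*(x)=E\Lambda(2A_{x+iZ})$, where $Z$ is standard normal.

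Finally, a $1/2$-net of the unit sphere gives $Ee^{D^2|S|/4}\le2\cdot5^{d+1}e^{D^4/8}$. The left side of (9) is therefore at most $\exp(-D^4/8+O(D^3))$. The normal case is identical. $\square$

Call a smooth positive function $h$ on $\mathbb R^d$ *admissible* if $h\phi$ has the same moments as $\phi$ of all degrees from $0$ to $m$, and the partial derivatives of $\log h$ are bounded by $6$. By Jensen's inequality $\int\phi\log h\le0$, so an admissible function satisfies $h(x)\le e^{D(|x|+D)}$.

For windows vanishing beyond lag $d$, and $\theta\in\mathbb R^d$, put

$$R^*(\theta)=\min_j\sum_{k=1}^d\{w_j(k)^2+(1-w_j(k))^2\theta_k^2\}.$$

**Lemma 1.5.** *Fix $\tau\in\{1/2,1/3,\dots\}$. Suppose that the windows vanish beyond lag $d$, and that $\pi n\Delta_n(w_1,\dots,w_M)<\rho$ with $\rho>0$. Then there is a randomized rule $T:\mathbb R^d\to\mathbb R^d$ with the following property. Let $h$ be admissible, and let $\theta,W,Z$ be independent random vectors with $\max_kE\theta_k^4\le256$, $W\sim h\phi$ and $Z\sim\phi$. Put*

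$$L(\theta,h)=E\big|T(\theta+\sqrt\tau\,W+\sqrt{1-\tau}\,Z)-\theta\big|^2 .$$

*Then*

$$L(\theta,1)\le ER^*(\theta)+\rho', \tag{10}$$

$$(1-\tau)L(\theta,h)\le ER^*(\theta)+\rho'. \tag{11}$$

*If $\theta\sim N(0,\tau\,\mathrm{Id})$, then $d\tau^2(1-\tau)$ may be added to the left side of (11). Here $\rho'=\rho+o(1)$, where the $o(1)$ depends only on $n$, $r$ and $\tau$.*

**Proof:** We regard $h$ as a function on $\mathbb R^{d+1}$ that ignores coordinate $0$.

*Step 1: construction of the series.* Let $\varepsilon$ be standard normal of length $n/\tau$, and let $P$ have degree at most $2m+1$. Admissibility gives $\int(h-1)P^*\phi=0$. Using (8) on $|S|\le D^2$, and (9) with Cauchy–Schwarz elsewhere, we obtain

$$|E[P\,(h(S)-1)]|\le Cn^{-1/5}\|P\|_2 .$$

We remove this error by the duality argument that O'Donnell and Zhao (2018) used on the discrete cube. Gaussian hypercontractivity gives $\|P\|_2\le3^{2m+1}\|P\|_1$ (Janson, 1997, Chapter 5). By the Hahn–Banach theorem there is a function $u(\varepsilon)$, with $|u|\le\delta_n=Cn^{-1/5}$, such that $E[Pu]=E[P(h(S)-1)]$ for all these $P$. Hence

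$$\frac{h(S)-u+\delta_n}{1+\delta_n}\,\phi \tag{12}$$

is a probability density whose moments up to order $2m+1$ are exactly those of $\phi$. It is within $O(n^{-1/5})$ of $h(S)\phi$ in $L_1$. When $h=1$ we take $u=0$.

Concatenate independent blocks with density (12), and shift the result by an independent uniform element of $\{1,\dots,n/\tau\}$. This gives a strictly stationary ergodic sequence $(\varepsilon_t)$ with the moments of Gaussian white noise up to order $2m+1\ge r$. For $\bar\theta=(\theta_0,\theta)$ with $|\bar\theta|\le D$, let

$$X_t=\Big(1+\frac{\theta_0}{\sqrt{2n}}\Big)\varepsilon_t+\frac1{\sqrt n}\sum_{k=1}^d\theta_k\varepsilon_{t-k}.$$

The cumulants of $X$ of orders $3,\dots,r$ vanish, and $X\in\mathcal C_r(2)$ for large $n$. Direct calculation and (5) give

$$\big(\sqrt{n/2}\,(\gamma(0)-1),\sqrt n\gamma(1),\dots,\sqrt n\gamma(d)\big)=\bar\theta+O(D^3n^{-1/2}), \tag{13}$$

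$$\pi n\min_jR_n(\hat p_j,p)=1+R^*(\theta)+o(1). \tag{14}$$

*Step 2: approximation of the experiment.* Condition on the shift. One or two blocks $B$ meet $[1,n]$, and we now restrict attention to those blocks. Apart from a set of shifts of probability $O(n^{-1/2})$, the ends of $[1,n]$ cut them into three or four intervals $I$, each of length at least $\sqrt n$. Write $S^I$ and $S^B$ for the statistic $S$ computed on an interval or a block. Let $u_I$ be the length of $I$ divided by $n$. Put $\mu_I=\sqrt{u_I}\,\bar\theta$ if $I\subset[1,n]$, and $\mu_I=0$ otherwise.

Let $x_t=X_t$ for $1\le t\le n$ and $x_t=\varepsilon_t$ elsewhere. Then $x=(\mathrm{Id}+H)\varepsilon$, where $H$ is lower triangular, $\|H\|_F\le D$ and $\|H\|\le D^2n^{-1/2}$. Up to $O(n^{-1/5})$ in $L_1$, the density of $x$ is

$$q(x)=\frac{\phi(\varepsilon)}{\det(\mathrm{Id}+H)}\prod_Bh(S^B(\varepsilon)).$$

We compare it with $\tilde q(x)=\phi(x)\,G\big((S^I(x))_I\big)$, where

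$$G(v)=\prod_Ie^{\mu_I\cdot v_I-|\mu_I|^2/2}\prod_Bh\Big(\sum_{I\subset B}\sqrt{\tau u_I}\,(v_I-\mu_I)\Big).$$

Write $\approx$ for equality up to an error of $L_2$ norm $O(D^5n^{-1/2})$. All errors below are quadratic polynomials in $\varepsilon$. Their norms can thus be computed as if $\varepsilon$ were Gaussian, using $\operatorname{Var}(\varepsilon^TA\varepsilon)\le2\|A\|_F^2$. We claim that

$$S^I(x)\approx S^I(\varepsilon)+\mu_I,\qquad S^B(\varepsilon)\approx\sum_{I\subset B}\sqrt{\tau u_I}\,S^I(\varepsilon),$$

$$\tfrac12(|x|^2-|\varepsilon|^2)-\log\det(\mathrm{Id}+H)\approx\sum_I\mu_I\cdot S^I(\varepsilon)+\tfrac12|\bar\theta|^2 .$$

In the first relation, the matrix of each quadratic form changes by $O(\|H\|)$ in Frobenius norm, and the means follow from (13). In the second, each coordinate of the two sides differs by at most $2d$ products and by normalizing factors $1+O(d/(nu_I))$. For the same reason, $\varepsilon^TH\varepsilon\approx\operatorname{tr}H+\sum_I\mu_I\cdot S^I(\varepsilon)$. Together with $|H\varepsilon|^2\approx|\bar\theta|^2-\theta_0^2/2$ and $\log\det(\mathrm{Id}+H)\approx\operatorname{tr}H-\theta_0^2/4$, this gives the third.

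Now $\sum_I|\mu_I|^2=|\bar\theta|^2$, and $\log h$ has Lipschitz constant $6\sqrt d$. The three relations therefore give $E|\log(q/\tilde q)|=O(n^{-1/5})$, and hence $\int(q-\tilde q)_+=O(n^{-1/5})$.

Under $\phi$ the statistics $S^I$ are independent. By Lemma 1.4 with $P=1$, their joint density under $\tilde q$ is within $O(n^{-1/5})$ in $L_1$ of the probability density $G\phi$. In particular $\int\tilde q=1+O(n^{-1/5})$, so $\int|q-\tilde q|=O(n^{-1/5})$. Moreover, under $\tilde q$ and given these statistics, the pieces of $x$ are independent with the same conditional laws as under $\phi$.

Consequently, up to $O(n^{-1/5})$ in total variation, $(X_1,\dots,X_n)$ can be generated by a kernel free of $\bar\theta$ and $h$ from the independent vectors

$$V_I=\sqrt{u_I}\,\bar\theta+\sqrt{\tau u_I}\,W_I+\sqrt{1-\tau u_I}\,Z_I,\qquad I\subset[1,n], \tag{15}$$

where $W_I\sim h\phi$ and $Z_I\sim\phi$ are independent. With probability $1-\tau+O(n^{-1/2})$ there is one such interval. In that case $u_I=1$, and the kernel does not depend on the shift. With probability $\tau+O(n^{-1/2})$ there are two.

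*Step 3: comparison of risks.* Take an estimator $\tilde p$ with remainder at most $\rho/(\pi n)$. Substitute $\int\tilde p(\lambda)\cos k\lambda\,d\lambda$ for $\gamma(k)$ on the left of (13), and project the result onto the ball of radius $2D$. Call this vector $\bar T$. Bessel's inequality gives

$$|\bar T-\bar\theta|^2\le\pi n\int(\tilde p-p)^2+o(1).$$

The loss is at most $9D^2$, and $D^2n^{-1/5}\to0$. By (14) and Step 2,

$$E|\bar T-\bar\theta|^2\le1+R^*(\theta)+\rho+o(1) \tag{16}$$

in the experiment (15), with the one-interval and two-interval cases given weights $1-\tau$ and $\tau$. When $h=1$, the law of the series does not depend on the shift, so we may use the one-interval case alone.

Integrate (16) over $\theta$ and an independent $\theta_0\sim N(0,n^\kappa)$. The event $|\bar\theta|>D$ contributes at most $9E|\bar\theta|^4/D^2=o(1)$ to the left side. Coordinate $0$ of (15) is a normal location experiment with unit information, independent of the other coordinates. It contributes at least $1-o(1)$, which cancels the $1$ on the right. The other coordinates of $\bar T$, in the one-interval case, define $T$. This proves (10), and discarding the two-interval case proves (11).

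Finally, let $\theta\sim N(0,\tau\,\mathrm{Id})$. In the two-interval case, revealing the $W_I$ leaves a normal location experiment with information at most $1/(1-\tau)$ per coordinate. Its Bayes risk is at least $d\tau(1-\tau)$, and this case has weight $\tau$. $\square$

**Theorem 1.6.** *Let $r\ge4$ and $K\ge2$. There are $c>0$ and $n_0$, depending only on $r$, such that for all $n\ge n_0$, $M\ge2$ and $1\le b\le n/2$, some windows $w_1,\dots,w_M\in[0,1]^b$ satisfy*

$$\Delta_n(w_1,\dots,w_M)\ge\frac{c\min\{b,M^{1/s},n^\kappa\}}{n}.$$

*In particular, Theorem 1.2 is optimal in order when $n\ge n_0$ and $\min\{b,M^{1/s}\}\le n^\kappa$.*

**Proof:** Adding windows cannot decrease $\Delta_n$, so we may use fewer than $M$. In each case it suffices to bound $\rho'$ in Lemma 1.5 from below.

First take $d=1$ and the two windows with $w(1)=0$ and $w(1)=1/2$. By (10), $ET(Z)^2\le\rho'$ and $E(T(1+Z)-1)^2\le1/2+\rho'$. A change of measure and Cauchy–Schwarz give

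$$1-\sqrt{1/2+\rho'}\le ET(1+Z)\le\sqrt{e\rho'},\qquad\text{so}\qquad\rho'\ge1/100. \tag{17}$$

We may therefore assume that $x=\min\{b,M^{1/s},n^\kappa\}$ exceeds a large constant depending on $r$. For $r\le7$, the result follows from the two-window bound (21) in section 2, applied with the largest dyadic bandwidth not exceeding $x$.

Let $s\ge1$, and choose $d$ so that $d+1$ is a power of two in $(x/8,x/4]$. Then $d\ge2s+1$. There is an array of $2(d+1)^s$ vectors in $\{-1,1\}^d$ such that any $2s+1$ coordinates of a uniformly chosen member $\sigma$ are independent uniform signs. This is the BCH construction of Alon et al. (1986). For a small $\tau$ to be fixed, use the windows

$$w_0(k)=\tau,\qquad w_\sigma(k)=\tau(1+\nu\sigma_k),\qquad1\le k\le d,$$

where $\nu=e^{-1/2}/4$, all vanishing beyond lag $d$. There are at most $M$ of them.

Let $\psi(v)=(e^{-1/2}-\cos v)/4$. Under $\phi$, this function is orthogonal to $1$ and $v$, and $\int v^2\psi\phi=\nu$. Define

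$$h(v)=E_\sigma\prod_{k=1}^d(1+\sigma_k\psi(v_k)).$$

On expanding the product, we see that $h-1$ is a combination of terms $\prod_{k\in A}\psi(v_k)$ in which $A$ has at least $2s+2$ elements. A monomial of degree at most $m\le4s+3$ has exponent $0$ or $1$ in some coordinate of $A$, so it is orthogonal to that term. The bound on the derivatives of $\log h$ holds for each product and passes to mixtures. Hence $h$ is admissible.

Generate $W\sim h\phi$ jointly with $\sigma$. Given $\sigma$, the coordinates of $W$ are independent and symmetric, with variances $1+\nu\sigma_k$. Let $U$ and $Z$ be standard normal, independent of each other and of $(W,\sigma)$, and put

$$Y=\sqrt\tau\,(U+W)+\sqrt{1-\tau}\,Z .$$

This vector has two readings. The signal may be $\sqrt\tau U$ with noise governed by $h$, or the signal may be $\sqrt\tau W$ with Gaussian noise. Using $w_0$ for the first and $w_\sigma$ for the second,

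$$ER^*(\sqrt\tau U)\le d(\tau-\tau^2+\tau^3),\qquad ER^*(\sqrt\tau W)\le d(\tau-(1+\nu^2)\tau^2+8\tau^3).$$

The strengthened form of (11) gives $L(\sqrt\tau U,h)\le d(\tau-\tau^2+2\tau^3)+2\rho'$. Adding (10) for the second reading,

$$L(\sqrt\tau U,h)+L(\sqrt\tau W,1)\le d\{2\tau-(2+\nu^2)\tau^2+10\tau^3\}+3\rho'. \tag{18}$$

The rule $T$ receives the same input $Y$ in both readings. The left side of (18) therefore equals

$$2d\tau+2E|T|^2-2\sqrt\tau\,E[T\cdot(U+W)]\ \ge\ 2d\tau-\frac\tau2E\big|E[U+W\mid Y,\sigma]\big|^2. \tag{19}$$

Condition on $\sigma$. Put $A=U_k+W_k$ and $t=\tau/(1-\tau)$, and let $A'$ be an independent copy of $A$. Then

$$E\big(E[A\mid Y_k]\big)^2=\int\frac{\big(E[Ae^{\sqrt tAy-tA^2/2}]\big)^2}{Ee^{\sqrt tAy-tA^2/2}}\,\phi(y)\,dy\le e^{tEA^2/2}E[AA'e^{tAA'}],$$

by Jensen's inequality in the denominator. The density of $A$ is at most twice the $N(0,2)$ density. The last expression is thus $\tau(2+\nu\sigma_k)^2+O(\tau^2)$, with an absolute implied constant.

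Averaging over $\sigma$, the right side of (19) is at least $d\{2\tau-(2+\nu^2/2)\tau^2-C\tau^3\}$. Comparison with (18) gives

$$3\rho'\ge d\tau^2(\nu^2/2-C\tau).$$

Fixing $\tau$ to be a sufficiently small absolute constant yields $\rho'\ge cd$. $\square$

**Remark.** The lower bound also holds for estimators that compete with the best convex or linear combination of the candidates, since those benchmarks are smaller.

For $r\ge8$, some restriction like the one involving $n^\kappa$ is necessary. Hard thresholding $y_1,\dots,y_b$ at level $t$ incurs an expected squared error of at most $C\sum_k\{t|\gamma(k)|+E\xi_k^4/t^2\}\le C\{t+1/(nt^2)\}$ at these lags. Hence $\Delta_n\le Cn^{-1/3}$ for all windows. We have not tried to optimize $\kappa$.

## 2. Results for Bartlett Windows

The windows built from the orthogonal array are not ones that a practitioner would choose. We now consider Bartlett windows with a geometric spread of bandwidths starting at one, a design that performed well in the simulations of Chang and Politis (2014):

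$$w_j(k)=\Big(1-\frac k{2^{j-1}}\Big)_+,\qquad j=1,\dots,M,\qquad b=2^{M-1}.$$

For $r\le15$, and in the range of Theorem 2.1, this collection is already as hard as the worst one.

**Theorem 2.1.** *Let $r\ge4$, $K\ge2$, $M\ge2$, $n\ge n_0(r)$ and $b\le n^\kappa$. For these windows, with constants depending only on $r$ and $K$,*

$$\Delta_n(w_1,\dots,w_M)\asymp\begin{cases}b/n,&4\le r\le7,\\ M/n,&8\le r\le15,\\ 1/n,&r\ge16.\end{cases}$$

*The aggregate of section 1.1 attains these rates.*

**Proof:** The upper bounds follow from Theorems 1.2 and 1.3. The windows in (17) are $w_1$ and $w_2$, which settles the lower bound when $r\ge16$ or $M$ is bounded. Assume then that $r\le15$, so $m\le7$, and that $M$ is large. We apply Lemma 1.5 with $d=b$ and $\tau=1/2$.

For $1\le i\le M-3$, let $J_i=\{2^i,\dots,2^{i+1}-1\}$. Let $\theta^i$ have independent coordinates uniform on $\{-4,4\}$ in $J_i$, and vanish elsewhere. The window with bandwidth $2^{i+2}$ gives

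$$R^*(\theta^i)\le(4+\tfrac43)2^i=|\theta^i|^2/3,$$

and $w_1$ gives $R^*(0)=0$. For $k\in J_i$, the sum of $\sqrt2\,\theta_k^i$ and an independent standard normal variable has density $(1+\chi)\phi$, where $1+\chi(v)=e^{-16}\cosh(4\sqrt2\,v)$.

We construct admissible functions $h_i$ of the coordinates in $J_i$ such that

$$h_i(v)\ge\delta_i\prod_{k\in J_i}(1+\chi(v_k)),\qquad \delta_i=\begin{cases}c,&r\le7,\\ c2^{-i},&8\le r\le15.\end{cases}$$

Choose $\eta\in(0,1)$ and an even, smooth, compactly supported $\psi$ with $|\psi|,|\psi'|\le1/2$ and

$$\int v^l\psi\phi=\eta\int v^l\chi\phi,\qquad0\le l\le7.$$

This is possible because the four even moments are linearly independent functionals of $\psi$, and $\psi$ can then be scaled down. To level $t=1$ assign the factor $1+\chi$, and to a level $|t|\le\eta$ assign the factor $1+t\psi/\eta$. In either case the factor has the same moments under $\phi$ as $1+t\chi$, up to degree seven.

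Let $h_i$ be the expected product of these factors for a random vector of levels $(t_k)_{k\in J_i}$. Since $\chi$ is orthogonal to $1$ and $v$, the function $h_i$ is admissible provided that $E\prod_{k\in A}t_k=0$ for all sets $A$ of one, two or three indices. When $r\le7$, only single indices need be considered.

Let the levels all equal $1$ with probability $\delta_i$, all equal $-\eta$ with probability $c_1\delta_i$, and all equal $\eta/2$ with probability $c_2\delta_i$, where

$$c_2=\tfrac83(\eta^{-3}-\eta^{-1}),\qquad c_1=\eta^{-1}+c_2/2.$$

These three cases together contribute zero to products of one or three levels. They contribute $c_3\delta_i$ to products of two, where $c_3=1+c_1\eta^2+c_2\eta^2/4$.

If $r\ge8$, add a fourth case with probability $(2^i-1)c_3\delta_i/\eta^2$. In it, a uniformly chosen half of the levels equal $\eta$ and the rest equal $-\eta$. Odd products then have conditional mean zero, and products of two have conditional mean $-\eta^2/(2^i-1)$, which cancels $c_3\delta_i$.

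With the remaining probability set all levels to zero. That probability is nonnegative when $c$ is small, so the construction is complete.

The functions $h=\prod_ih_i$ and $h/h_i$ are admissible. If $2^i\ge2\rho'$, then (11) gives

$$L(\theta^i,h/h_i)\le\tfrac23|\theta^i|^2+2\rho'\le\tfrac34|\theta^i|^2.$$

By the triangle inequality, in this model

$$E\sum_{k\in J_i}T_k^2\ge\big(1-\sqrt{3/4}\big)^2|\theta^i|^2\ge2^i/4.$$

By construction, the law of the input to $T$ in the model $(0,h)$ is at least $\delta_i$ times its law in the model $(\theta^i,h/h_i)$. The sets $J_i$ are disjoint, so (11) at $\theta=0$ yields

$$2\rho'\ge L(0,h)\ge\frac14\sum_{1\le i\le M-3,\ 2^i\ge2\rho'}\delta_i2^i. \tag{20}$$

For $8\le r\le15$, this says $\rho'\ge c\{M-3-\log_2(2+2\rho')\}$, and hence $\rho'\ge cM$ for large $M$. For $r\le7$, consider only $i=M-3$. Either $2\rho'>2^{M-3}$, or this index appears in (20). In both cases

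$$\rho'\ge cb, \tag{21}$$

and only the two windows $w_1$ and $w_M$ have been used. $\square$

## 3. Conclusions

Under summable cumulants up to order $r\ge4$, lag window estimators with $b\le n/2$ can be aggregated on the full sample with leading constant one. The remainder $\min\{b,M^{1/\lfloor r/8\rfloor}\}/n$ is optimal in order for large $n$, as long as its numerator is at most $n^\kappa$. Although the risk of each candidate depends only on moments up to order four, the worst-case cost of matching the best candidate improves at each multiple of eight, and at no other order. For dyadic Bartlett bandwidths with $b\le n^\kappa$, a remainder of order $1/n$ uniformly in $M$ is possible exactly when $r\ge16$.

The least favorable series are stationary and ergodic, but they depend on $n$ and obey no prescribed mixing rate. Our lower bounds therefore do not cover classes defined by such a rate, including those of Chang and Politis (2014). They do show that any proof of a logarithmic remainder must use more than finitely many of the conditions (2). We have not determined the optimal remainder when its numerator would exceed $n^\kappa$.
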